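# Pessimism Without a Confidence Level: The Trade-off Between Coverage and Tail Risk in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower confidence bound (LCB) algorithms for offline reinforcement learning do not need to know the single-policy concentrability coefficient $C^\star$, but they must be given a confidence level $\delta$. We ask what is possible without this input. In multi-armed bandits, an algorithm that knows neither quantity can have sample complexity $(C^\star)^p\log^{p'}(1/\delta)/\varepsilon^2$ if and only if $1/p+1/p'\le1$. With two or more contexts it is also necessary that $p'\ge2$, even when $C^\star$ is known. More generally, for bandits, contextual bandits and Markov decision processes (MDPs), we give explicit families of algorithms with the following property. Every algorithm is matched by a member of the family, up to logarithmic factors independent of $\delta$, simultaneously at all coverage levels $C\ge4$ and all $\delta\le e^{-3}$. As one consequence, the minimax sample complexity of discounted MDPs at confidence $1-\delta$ is

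$$\widetilde\Theta\left(\frac{C^\star}{(1-\gamma)^3\varepsilon^2}\Big(S+\min\Big\{S,\frac{C^\star}{1-\gamma}\Big\}\log\frac1\delta\Big)\right).$$

## 1 Introduction

Offline reinforcement learning (RL) learns a policy from a fixed dataset. Rashidinejad, Zhu, Ma, Jiao and Russell (2021) measure the composition of the dataset by the single-policy concentrability coefficient $C^\star$, and they study algorithms that do not know it. In a bandit with $A$ arms and $N$ samples, their LCB algorithm has sub-optimality $O(\sqrt{C^\star\log(A/\delta)/N})$ with probability $1-\delta$. There are two simple ways to obtain this guarantee.

- **Tell the algorithm $\delta$.** LCB subtracts a confidence width from each empirical mean. Its guarantee holds for every $C^\star$.
- **Tell the algorithm $C^\star$.** Discard the arms seen fewer than $N/(2C^\star)$ times and return the empirical best of the rest. The guarantee now holds for every $\delta$.

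### 1.1 Motivating questions

Each method adapts to one parameter by using the other. A user who does not know the data composition may nevertheless want both a small typical error and a very small chance of a large error.

**Question 1 (Joint adaptivity).** *Can one algorithm attain the optimal guarantee for every $C^\star$ and every $\delta$?*

**Question 2 (Optimal trade-offs).** *If not, which guarantees can be attained, and by which algorithms?*

### 1.2 Main results

The answer to Question 1 is no. We answer Question 2 by showing that an algorithm's typical error, as a function of $C^\star$, determines the lightest tail it can have. We then construct algorithms with that tail. Table 1 lists some special cases.

| Given to the learner | Multi-armed bandits | Contextual bandits ($H=1$) and MDPs |
|---|---|---|
| $\delta$, with or without $C$ | $C\ell$ | $HC(S+\kappa\ell)$ |
| $C$ only | $C\ell$ | $HC(S+\kappa^2\ell^2/S)$ |
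| Neither | $C^p+\ell^{p'}$ | $H(SC^p+\kappa^2\ell^{p'}/S)$, with $p'\ge2$ |

*Table 1. The value of $N\varepsilon^2$ when $C^\star\le C$, ignoring powers of $\log(SAN)$. Values are normalized to $[0,1]$. Here $\ell=\log(1/\delta)$, $H=1/(1-\gamma)$, $\kappa=\min\{S,HC\}$ and $1/p+1/p'=1$. The second row concerns algorithms that are rate-optimal at constant confidence. Corollaries 1 and 2 give the precise statements.*

**Multi-armed bandits.** Accuracy on poorly covered data limits reliability on nearly expert data (Theorem 1). Every optimal trade-off is attained by a count-based penalty (Theorem 2). LCB and the discarding rule are the two extremes.

**Contextual bandits.** A second context rules out half of these trade-offs. Any algorithm with typical error $O(1/\sqrt N)$ has at best exponential tails (Theorem 4). A penalty that compares the count of an action with the count of its context is optimal (Theorem 3).

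**Markov decision processes.** A sequence of linear programs matches the lower bound, including its dependence on $S$ and $H$, at every sample size (Theorems 5 and 6). The first row of Table 1 improves the guarantee $HCS\ell$ that follows from Li et al. (2024). It also shows that the high-confidence sample complexity can be quadratic in $C^\star$.

**Notation.** We write $x_+=\max\{x,0\}$, $x\vee y=\max\{x,y\}$ and $\sup\emptyset=0$. Scalar functions act on vectors entrywise. The symbol $\lesssim$ hides universal constants. Put

$$L_0=\log(3SA),\qquad L=100\log(2SAN).$$

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $L$. They never hide dependence on $\delta$.

## 2 Background and problem formulation

### 2.1 Markov decision processes and offline data

An MDP has $S$ states, $A\ge2$ actions, a transition kernel $P$, random rewards in $[0,1]$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. We normalize values:

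$$V^\pi(s)=(1-\gamma)\,\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^tr_t\,\Big|\,s_0=s\Big],\qquad \mathrm{SubOpt}(\pi)=\rho\cdot(V^\star-V^\pi).$$

Multiplying by $H$ gives the unnormalized sub-optimality used in the abstract. A contextual bandit (CB) has $\gamma=0$. A multi-armed bandit (MAB) also has $S=1$.

The dataset consists of $N$ independent tuples $(s,a,r,s')$ with $(s,a)\sim\mu$. We write $z$ for a state-action pair, $s_z$ for its state, and $N(z),N(s)$ for counts.

Let $d^\star$ be the normalized discounted occupancy measure of a deterministic optimal policy $\pi^\star$. The class $\mathsf{MDP}(C)$ consists of the instances with $d^\star\le C\mu$ for some such policy. As in Rashidinejad et al. (2021), an algorithm knows $S,A,\gamma$ and the data, but neither $\mu$ nor $\rho$. It may be randomized and may return a randomized, history-dependent policy.

### 2.2 The error profile

**Definition 1 (Error profile).** Fix $S,A,\gamma,N$. For $C\ge1$ and $\ell\ge3$, the *profile* of an algorithm is

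$$q(C,\ell)=\min\Big\{\varepsilon\ge0:\ \sup_{\mathsf{MDP}(C)}\mathbb P\big(\mathrm{SubOpt}(\hat\pi)>\varepsilon\big)\le e^{-\ell}\Big\}.$$

The profile is at most 1 and is nondecreasing in both arguments. We call $q(C,3)$, roughly the worst-case 95% quantile, the *typical error*. Our lower bounds apply to every algorithm, however it has been tuned.

## 3 A warm-up: multi-armed bandits

### 3.1 Why is joint adaptivity impossible?

The profile one would hope for is

$$\omega(C,\ell)=\min\{1,\sqrt{C\ell/N}\}.$$

To work under poor coverage, an algorithm must select a rarely observed arm that looks a few standard deviations better than the others. When the frequently observed arm is optimal, noise produces the same picture with a probability that is not very small.

**Theorem 1 (Information-theoretic limit, MAB).** *For every algorithm, every $u\ge2$ and every $\ell\ge3$,*

$$\max\Big\{q(u,3),\ q\Big(\frac u{u-1},\ell\Big)\Big\}\ge\frac{\omega(u,\ell)}{24}.$$

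Rashidinejad et al. (2021, Theorem 3) show that no tuning of LCB combines the exponential rate available when $C^\star<2$ with the rate $1/\sqrt N$ for larger $C^\star$. Theorem 1 extends this to all algorithms. Suppose the expected sub-optimality is at most $e^{-\alpha N}$ whenever $C^\star\le1.5$. Markov's inequality gives $q(1.5,\alpha N/2)\le e^{-\alpha N/2}$, so $q(3,3)$ stays bounded away from zero as $N\to\infty$.

### 3.2 Penalties that attain the trade-off

Let $f:[2,\infty)\to[0,\infty)$ be nondecreasing. It represents the typical error we are willing to accept at each coverage level. Define

$$f^\sharp(\ell)=\sup\{\omega(u,\ell):\ u\ge2,\ f(u)<\omega(u,\ell)\}.$$

**Algorithm 1.** Among the observed arms, maximize $\hat r(a)-b(a)$, where $\hat r$ is the empirical mean and

$$b(a)=\sqrt{L_0/N(a)}+2f(u_a),\qquad u_a=2\vee\frac N{2N(a)}.$$

**Theorem 2 (Sub-optimality, MAB).** *For all $C\ge2$ and $\ell\ge3$, Algorithm 1 satisfies*

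$$q(C,\ell)\lesssim\sqrt{CL_0/N}+f(C)+f^\sharp(\ell).$$

*If $q_0$ is the profile of any algorithm, then $f=24q_0(\cdot,3)$ gives $q(C,\ell)\lesssim\sqrt{L_0}\,q_0(C,\ell)$ for all such $C$ and $\ell$.*

The choice $f=\omega(\cdot,\ell)$ is LCB. The choice $f(u)=\mathbf 1\{u>C\}$ is a version of the discarding rule. Powers of $u$ interpolate between them.

**Corollary 1.** *Fix $A$ and $p,p'\ge1$. A bound $q(C,\ell)=\widetilde O(\sqrt{C^p\ell^{p'}/N})$ is attainable for all $N$, $C\ge2$ and $\ell\ge3$ if and only if $1/p+1/p'\le1$. When equality holds, $f(u)=\sqrt{u^p/N}$ gives*

$$Nq(C,\ell)^2\lesssim CL_0+C^p+\ell^{p'}.$$

The proofs are in Appendix A.

## 4 Contextual bandits

We state the next definition for general $H$, because it also governs MDPs. Put $\kappa(C)=\min\{S,HC\}$.

**Definition 2.** Let $f:[4,\infty)\to(0,\infty)$. A coverage level $u$ is *exposed* at $\ell$ if

$$f(u)<\min\{1,\sqrt{HSu\ell/N}\}.$$

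Define

$$f^\dagger(\ell)=\sup\Big\{\frac{Hu\ell}{Nf(u)}:\ u\text{ is exposed at }\ell\Big\}.$$

We call $f$ *admissible* if $f$ is nondecreasing, $f(u)/u$ is nonincreasing, and $f(u)\ge\sqrt{3HSu/N}$.

Thus $u$ is exposed when we ask for a smaller typical error there than an LCB method tuned to $e^{-\ell}$ guarantees. An admissible $f$ is continuous and has $f^\dagger(3)=0$.

### 4.1 Algorithm and performance guarantee

Since $\rho$ is unknown, we use the reference distribution

$$\bar\rho(s)=\frac12\Big(\frac{N(s)}N+\frac1S\Big).$$

**Algorithm 2.** In each state, maximize $\hat r(z)-b(z)$ over the observed pairs $z$, where

$$b(z)=\sqrt{L_0/N(z)}+2f(u_z),\qquad u_z=4\vee\frac{N\bar\rho(s_z)}{N(z)}.$$

In unobserved states, act arbitrarily.

Two actions with the same count can receive different penalties. The one in the more frequent context is penalized more, because a single error there can cost more.

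**Theorem 3 (Sub-optimality, CB).** *For admissible $f$ and all $C\ge4$, $\ell\ge3$, Algorithm 2 satisfies*

$$q(C,\ell)\lesssim\sqrt{SCL_0/N}+f(C)+\kappa(C)f^\dagger(\ell).$$

### 4.2 Optimality

From now on, assume that $S\ge3$, or that $S\ge2$ and $\gamma=0$.

**Theorem 4 (Information-theoretic limit, CB and MDP).** *Let $c=1/256$. For every algorithm and all $C,u\ge4$, $\ell\ge3$:*

*(a) $q(C,3)\ge c\min\{1,\sqrt{HSC/N}\}$.*

*(b) If $0<\theta<\min\{1,\sqrt{HSu\ell/N}\}$ and $q(u,3)\le c\theta$, then*

$$q(C,\ell)\ge c\min\Big\{1,\ \kappa(C)\frac{Hu\ell}{N\theta}\Big\}.$$

*In particular, $q(\cdot,3)\le cf$ implies $q(C,\ell)\ge c\min\{1,\kappa(C)f^\dagger(\ell)\}$.*

Theorem 1 bounds the maximum of the typical error and the tail error from below. Part (b) bounds their product. The reason is that, with several contexts, a rare action can be optimal even when $C^\star$ is small, provided its context has little weight under $\rho$. The algorithm must be willing to select that action. The same data can arise when the context has large weight and the action is bad.

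The proofs are in Appendix B.

## 5 Markov decision processes

In an MDP, the learned policy determines which states have large weight. It may send many initial states through one overestimated pair. We prevent this by giving each pair a capacity proportional to its count.

### 5.1 Pessimism through capacity constraints

Let $f$ be admissible. If $f(4)>1/2$, return any policy. Otherwise let $K$ be the largest integer with $2^{-K}\ge f(4)$. For $1\le k\le K$, set

$$\theta_k=2^{-k},\qquad u_k=\max\{u:f(u)\le\theta_k\},\qquad \beta_k=\frac{Hu_k}{NL^2},\qquad \lambda_k=\frac{k\theta_k}{S\beta_k}.$$

Split the samples of each pair $z$ into $K$ folds of size $n_z=\lfloor N(z)/K\rfloor$. Sums over $z$ include only pairs with $n_z\ge1$. For $V\in[0,1]^S$ and an outcome $(r,s')$ of $z$, write

$$Y_z(V)=(1-\gamma)r+\gamma V(s'),\qquad T_zV=\mathbb E\,Y_z(V).$$

Let $\hat T^k_z$ and $\hat P^k_z$ be the empirical versions of $T_z$ and $P_z$ on fold $k$. Define the hinge loss

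$$h^k_z(V)=\big[n_z(\hat T^k_zV-V(s_z))-\lambda_k\big]_+.$$

**Algorithm 3.** Set $U_0=0$ and let $\pi_0$ be any policy. Break ties by a fixed rule. For $k=1,\dots,K$:

1. Solve the linear program
$$V_k\in\arg\min_{V\in[0,1]^S}F_k(V),\qquad F_k(V)=\bar\rho\cdot(V\vee U_{k-1})+\beta_k\sum_zh^k_z(V),$$
and set $U_k=V_k-\theta_k$.
2. Take multipliers $x_z$ and total flows $o(s)$ as in (1) below.
3. Define $\pi_k$ as follows. In state $s$ it plays $a$ with probability $x_{s,a}/o(s)$. With the remaining probability it hands control permanently to $\pi_{k-1}$, without taking a step.

The returned policy observes its initial state $s_0$ and runs the $\pi_k$ with the largest $U_k(s_0)$.

Truncating $V$ at 1 does not increase $F_k$, so $V_k$ also minimizes $F_k$ over $V\ge0$. The optimality conditions therefore give $x_z=\beta_kn_z\alpha_z$ with $\alpha_z\in[0,1]$, together with $y(s)\in[0,\bar\rho(s)]$ and $y'(s)\ge0$, such that

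$$o(s):=\bar\rho(s)+\gamma\sum_zx_z\hat P^k_z(s)=\sum_ax_{s,a}+y(s)+y'(s).\tag{1}$$

Here $\alpha_z$ is a subgradient of the positive part in $h_z^k$, and

$$\begin{aligned}x_z>0&\ \Rightarrow\ V_k(s_z)\le\hat T^k_zV_k-\lambda_k/n_z,\\ y(s)>0&\ \Rightarrow\ V_k(s)\le U_{k-1}(s),\\ y'(s)>0&\ \Rightarrow\ V_k(s)=0.\end{aligned}\tag{2}$$

Thus $x$ is a flow in the empirical MDP, with source $\bar\rho$ and capacities $\beta_kn_z$.

### 5.2 Performance guarantee

**Theorem 5 (Sub-optimality, MDP).** *For admissible $f$ and all $C\ge4$, $\ell\ge3$, Algorithm 3 satisfies*

$$q(C,\ell)\lesssim L^4f(C)+\big(L+\kappa(C)\big)f^\dagger(\ell).$$

**Architecture of the proof.** Appendix C has three lemmas.

1. The total hinge loss is small. Hence some $U_k$ is not much below $V^\star$ on average under $\rho$.
2. The empirical backups rarely overestimate along the flow $x$. Although $V_k$ depends on all the data, its optimality lets us compare it with a program from which the overestimated pairs' samples are removed.
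3. This control along the empirical flow transfers to the true value of $\pi_k$. The uniform part of $\bar\rho$ pays for a union bound over the states at which the value is overestimated.

### 5.3 The optimal trade-offs

**Theorem 6 (Completeness).** *Let $q_0$ be the profile of any algorithm. There is an admissible $f$ for which Algorithm 3 satisfies*

$$q(C,\ell)\lesssim L^4q_0(C,\ell)\qquad\text{for all }C\ge4,\ \ell\ge3.$$

*In contextual bandits, Algorithm 2 does so with $\sqrt{L_0}$ in place of $L^4$.*

**Corollary 2.** *Let $C\ge4$, $\ell\ge3$ and $\kappa=\kappa(C)$.*

*(i) **Known confidence level.** The minimax value of $q(C,\ell)$ is*
$$\widetilde\Theta\big(\min\{1,\sqrt{HC(S+\kappa\ell)/N}\}\big).$$
*For each $\ell$, one algorithm attains it for all $C$.*

*(ii) **Known coverage.** For each $C$, one algorithm has $Nq(C,\ell)^2=\widetilde O\big(HC(S+\kappa^2\ell^2/S)\big)$ for all $\ell$. Conversely, suppose $q(C,3)\le c\Gamma\sqrt{HSC/N}$, where $\Gamma\ge1$ and $N>\Gamma^2HSC$. Then for all $\ell>\Gamma^2$,*
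$$q(C,\ell)\ge c\min\Big\{1,\frac{\kappa\ell}\Gamma\sqrt{\frac{HC}{SN}}\Big\}.$$

*(iii) **Neither known.** Fix $S,A,\gamma$ and $p,p'\ge1$. A bound $q(C,\ell)\le\mathrm{polylog}(2N)\sqrt{C^p\ell^{p'}/N}$ is attainable for all $N,C,\ell$ if and only if $1/p+1/p'\le1$ and $p'\ge2$. When $1/p+1/p'=1$ and $p'\ge2$, one can have*
$$Nq(C,\ell)^2=\widetilde O\big(H(SC^p+\kappa^2\ell^{p'}/S)\big).$$

## 6 Related work

### 6.1 Guarantees under single-policy concentrability

We use the framework of Rashidinejad et al. (2021), whose non-adaptivity theorem for LCB prompted our questions. Jin, Yang and Wang (2021) also analyze pessimistic value iteration. Li et al. (2024) obtain the optimal dependence on $S$, $H$ and coverage, under a weaker, clipped coefficient. They treat $\log(1/\delta)$ as a logarithmic factor, and it multiplies $S$ in their bound. Theorem 4(a) is a quantile version of the lower bounds of Rashidinejad et al. and Li et al.

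Methods that know the initial state, such as that of Xie et al. (2021), can make $\log(1/\delta)$ additive. Corollary 2(i) gives its coefficient when $\rho$ is unknown. Xiao et al. (2021) rule out instance optimality in offline bandits, and Di et al. (2026) characterize the minimax risk for a fixed behavior policy. Both results concern expected error.

### 6.2 Dependence on the confidence level

Devroye et al. (2016) distinguish estimators that use $\delta$ from those that work for many $\delta$. They show that sub-Gaussian mean estimators of the second kind do not exist when the variance is unknown. Catoni (2012) obtains exponential tails without using $\delta$. These are the closest precedents for our question. In our setting rewards are bounded, and the obstruction comes from unequal coverage.

Fan and Glynn (2021) and Simchi-Levi, Zheng and Zhu (2023) study regret tails in online bandits. Our lower bounds use a change of measure in the style of Brown and Low (1996).

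### 6.3 Techniques

Penalties inversely proportional to coverage, our case $p=2$, are related to the implicit exploration estimator of Gabbianelli, Neu and Papini (2024). Lee and Oh (2025) use inverse-count bonuses to avoid variance estimation in online RL.

Relaxing the Bellman linear program with slack variables follows Desai, Farias and Moallemi (2012). Zhan et al. (2022) and Ozdaglar et al. (2023) use programs with bounded density ratios in offline RL. Lemma 2 combines the leave-one-out idea of Agarwal, Kakade and Yang (2020) with the comparison behind the bias of sample-average optimization (Mak, Morton and Wood, 1999). Lemma 3 uses a level-set iteration of De Giorgi type.

## 7 Discussion

Up to logarithmic factors, adapting to the data composition is free at one prescribed confidence level. It has a polynomial cost when the whole tail matters. Three questions remain open.

- **Nearly expert data.** Our characterization covers the classes with $C\ge4$, or $C\ge2$ for bandits. It does not determine the finer dependence on $C^\star-1$.
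- **Known initial distributions.** Theorem 4(b) uses the fact that $\rho$ is unknown, while Theorem 1 does not. We have not determined the full trade-off for known $\rho$.
- **Simpler policies.** Algorithm 3 randomizes and remembers one of $O(\log N)$ modes. We do not know whether deterministic stationary policies suffice, or whether the factor $L^4$ can be removed.

## A Proofs for multi-armed bandits

The auxiliary Lemmas 4–7 are stated and proved in Appendix D.

### A.1 Proof of Theorem 1

Let $\mu(1)=1-1/u$, $\mu(2)=1/u$ and $\Delta=\omega(u,\ell)/12$. Arm 1 has reward $\mathrm{Bern}(1/2)$ and arm 2 has reward $\mathrm{Bern}(1/2\pm\Delta)$. Other arms have reward 0. The plus instance has $C^\star=u$, and the minus instance has $C^\star=u/(u-1)$.

For $\Delta\le1/4$,

$$\mathrm{KL}\big(\mathrm{Bern}(\tfrac12+\Delta)\,\|\,\mathrm{Bern}(\tfrac12-\Delta)\big)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.\tag{3}$$

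The divergence between the data laws is therefore at most $16N\Delta^2/u\le\ell/8$.

Let $\mathcal E$ be the event that $\hat\pi$ plays arm 2 with probability at least $1/2$. If $q(u,3)<\Delta/2$, then $\mathbb P_+(\mathcal E)\ge1-e^{-3}$, and Lemma 4 gives $\mathbb P_-(\mathcal E)>e^{-\ell}$. On $\mathcal E$, the sub-optimality in the minus instance is at least $\Delta/2$. ∎

### A.2 Proof of Theorem 2

We first record two facts that hold for both Algorithms 1 and 2. For observed pairs, let $r(z)$ be the mean reward and put

$$\tau_z=\big(N(z)(\hat r(z)-r(z))^2-L_0\big)_+,\qquad v_z=\big(|\hat r(z)-r(z)|-b(z)\big)_+.$$

Then

$$v_z\le\big(\min\{1,\sqrt{\tau_z/N(z)}\}-2f(u_z)\big)_+.\tag{4}$$

If the optimal pair $z^\star$ at a state is observed and $\hat z$ is the selected pair, comparing their indices gives

$$r(z^\star)-r(\hat z)\le2b(z^\star)+v_{z^\star}+v_{\hat z}.\tag{5}$$

By definition, $\omega(C,\ell)\le f(C)\vee f^\sharp(\ell)$. We may therefore assume $N\ge16C\ell$, since otherwise the bound is trivial. By Chernoff's bound and Lemma 5, with probability at least $1-e^{-\ell}$ we have $N(a^\star)\ge N/(2C)$ and $\sum_a\tau_a\le2\ell$.

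The first inequality gives $b(a^\star)\le\sqrt{2CL_0/N}+2f(C)$. Since $1/N(a)\le2u_a/N$, the second and (4) give

$$v_a\le2\big(\omega(u_a,\ell)-f(u_a)\big)_+\le2f^\sharp(\ell).$$

Now (5) proves the first claim.

For $f=24q_0(\cdot,3)$, Theorem 1 gives $f^\sharp(\ell)\le24q_0(2,\ell)$ and $\omega(C,3)\le24q_0(C,3)$. Together with $q\le1$, these prove the second claim. ∎

### A.3 Proof of Corollary 1

Suppose $1/p+1/p'=1$ and $f(u)=\sqrt{u^p/N}$. Then $f(u)<\omega(u,\ell)$ implies $u<\ell^{p'-1}$, so $f^\sharp(\ell)\le\sqrt{\ell^{p'}/N}$. Theorem 2 gives the upper bound, and increasing an exponent only weakens it.

For necessity, take $u=t^{1/p}$, $\ell=t^{1/p'}$ and $N=\lceil u\ell\rceil$, and let $t\to\infty$. The proposed bound makes both $q(u,3)$ and $q(2,\ell)$ at most $\widetilde O(\sqrt{t/N})$. This tends to zero if $1/p+1/p'>1$, contradicting Theorem 1. ∎

## B Proofs for contextual bandits

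### B.1 Proof of Theorem 3

For any $H$, if $f$ is admissible and $f(C)<1$, then

$$\frac{HCS}{Nf(C)}\le f(C),\qquad\frac{HC\ell}{Nf(C)}\le f(C)+f^\dagger(\ell).\tag{6}$$

The first inequality follows from admissibility. For the second, either $C$ is exposed or $f(C)^2\ge HSC\ell/N$.

We may assume $f(C)<1$. Work on the events of Lemmas 5 and 6, and use the set $\mathcal S_0$ and the pairs $z^\star(s)$ defined in Lemma 6. By (6), the states in $\mathcal S_0$ contribute $O(f(C)+f^\dagger(\ell))$. Apply (5) to the other states.

**The penalty.** Outside $\mathcal S_0$ we have $\rho(s)\le2CN(z^\star(s))/N$. Hence

$$\sum_{s\notin\mathcal S_0}\frac{\rho(s)}{N(z^\star(s))}\le\frac{2CS}N,\qquad\sum_{s\notin\mathcal S_0}\rho(s)u_{z^\star(s)}\le4+2C\le3C.$$

Admissibility gives $f(u)\le f(C)(1+u/C)$. With Cauchy–Schwarz, we obtain

$$\sum_{s\notin\mathcal S_0}\rho(s)b(z^\star(s))\le\sqrt{2CSL_0/N}+8f(C).$$

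**The excess errors.** We have $\tau_z\le2\ell$ and $1/N(z)\le u_z/(N\bar\rho(s_z))\le2Su_z/N$. So by (4), $v_z>0$ implies that $u_z$ is exposed. In that case, the inequality $\sqrt t\le2f(u_z)+t/(8f(u_z))$ gives

$$\bar\rho(s_z)v_z\le\frac{\tau_zu_z}{8Nf(u_z)}\le\frac{\tau_zf^\dagger(\ell)}{8\ell}.$$

Thus $\sum_z\bar\rho(s_z)v_z\le f^\dagger(\ell)/4$. Since $\rho\le4\kappa(C)\bar\rho$ outside $\mathcal S_0$, the last two terms of (5) contribute at most $2\kappa(C)f^\dagger(\ell)$. ∎

### B.2 Proof of Theorem 4

**Construction of hard instances.** Use $m$ decision states and two absorbing states $\oplus,\ominus$, with rewards 1 and 0 under every action. When $\gamma=0$, the absorbing states can be merged. We may therefore take any $m\le m_0$, where $m_0=S-2$ in general and $m_0=S-1$ when $\gamma=0$. In both cases $m_0\ge S/3$. Unused states are unreachable and have no data.

An action with *success probability* $t$ gives a $\mathrm{Bern}(t)$ reward. Independently, it moves to $\oplus$ with probability $t$ and to $\ominus$ otherwise. Its normalized value is $t$.

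For $\sigma\in\{\pm1\}^m$ and $\Delta\le1/4$, actions 1 and 2 in decision state $j$ have success probabilities $1/2$ and $1/2+\sigma_j\Delta$. Other actions have success probability 0. For $w\in(0,1]$, set

$$\mu(j,1)=\frac1{4m},\qquad\mu(j,2)=\frac w{mHu}.$$

Divide the remaining mass, which is at least $1/2$, equally between $(\oplus,1)$ and $(\ominus,1)$. These two pairs then satisfy the coverage condition with coefficient 4.

Since $d^\star(j)=\rho(j)/H$, we can use either of the following initial distributions, with the unassigned mass on $\ominus$.

- If $\rho(j)=w/m$ for every $j$, the instance is in $\mathsf{MDP}(u)$ for every $\sigma$.
- If $\sigma_j=-1$ and $\rho(j)=\min\{1,HC/(4m)\}$ for a single $j$, the instance is in $\mathsf{MDP}(C)$.

The data law does not depend on $\rho$. By (3), the divergence between two laws that differ in one sign is at most

$$\frac{32Nw\Delta^2}{mHu}.\tag{7}$$

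**Part (a).** Take $u=C$, $w=1$, $m=m_0$, the first initial distribution, and $\Delta=\frac1{16}\min\{1,\sqrt{mHC/N}\}$. By (7) and Pinsker's inequality, neighboring laws are within total variation $1/4$.

Let $Z\in[0,1]$ be the average over $j$ of the probability that $\hat\pi$, started at $j$, plays a sub-optimal first action. Pairing neighboring sign vectors shows that $\mathbb EZ\ge3/8$ for uniform $\sigma$. For some $\sigma$ we therefore have $\mathbb P(Z\ge1/8)\ge1/4>e^{-3}$. Since $\mathrm{SubOpt}\ge\Delta Z$, we get $q(C,3)\ge\Delta/8$, which proves (a).

**Part (b).** Put $\xi=Hu\ell/(N\theta)$, so that $\theta<\min\{1,S\xi\}$. Choose

$$m=\min\{m_0,\lceil1/\xi\rceil\},\qquad\Delta=\tfrac18\min\{1,m\xi\},\qquad w=\frac\theta{32\Delta}.$$

We have

$$\min\{1,m\xi\}=\min\{1,m_0\xi\}\ge\tfrac13\min\{1,S\xi\}.\tag{8}$$

Hence $\Delta\ge\theta/24$ and $w\le1$. The divergence bound (7) equals $\ell\Delta/(m\xi)\le\ell/8$.

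Start with all signs positive and the first initial distribution. Let $\hat\pi(2|j)$ be the probability of playing action 2 first when started at $j$. Then

$$\mathrm{SubOpt}\ge\frac\theta{32}\cdot\frac1m\sum_j\big(1-\hat\pi(2|j)\big).$$

Because $q(u,3)\le\theta/128$, with probability at least $3/4$ at least half of the states have $\hat\pi(2|j)\ge1/2$. So some fixed $j$ has this property with probability at least $3/8$.

Flip $\sigma_j$ and switch to the second initial distribution. By Lemma 4, with probability greater than $e^{-\ell}$,

$$\mathrm{SubOpt}\ge\frac{\rho(j)\Delta}2=\frac1{16}\min\Big\{1,\ m\xi,\ \frac{HC}{4m},\ \frac{HC\xi}4\Big\}\ge\frac1{128}\min\{1,\kappa(C)\xi\}.$$

The last step uses (8) and $m\le2\max\{1,1/\xi\}$. This proves (b). The final assertion follows by taking $\theta=f(u)$ for each exposed $u$. ∎

## C Proofs for MDPs

### C.1 Preliminaries

Fix $C\ge4$ and $\ell\ge3$. We may assume $f(C)\le1/2$, since otherwise Theorem 5 is trivial. Condition on the sampled state-action pairs. Then $\bar\rho$ and the $n_z$ are fixed, and all outcomes are independent.

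We have $K\le L$ and $f(u_k)=\theta_k$. Admissibility implies that $\theta_k/\beta_k$ is nondecreasing in $k$. With $\lambda_0=0$, it also gives

$$\beta_kS\le\frac{\theta_k^2}{3L^2},\qquad\lambda_k-\lambda_{k-1}\ge\frac{\theta_k}{S\beta_k}\ge\frac{3L^2}{\theta_k}.\tag{9}$$

Put

$$\ell_k=(\ell-\lambda_k\theta_k/16)_+,\qquad\Lambda=(S+1)L+\ell,\qquad I=\lceil2\log_2N\rceil\le L/2.$$

If $u_k$ is not exposed, then $\lambda_k\theta_k\ge L^2\ell$ and $\ell_k=0$. In every case, therefore,

$$\beta_k\ell_k/\theta_k\le f^\dagger(\ell)/L^2.\tag{10}$$

We use the following functions on $[0,1]$.

- $\phi_k(t)=t+\frac{\theta_k}2(1-t^2)$ is concave and maps into $[0,1]$. It satisfies $0\le\phi_k'\le1$ and $t\le\phi_k(t)\le t+\theta_k/2$.
- $\chi_k(t)=(e^{\theta_kt}-1)/(e^{\theta_k}-1)$ is convex. It satisfies $1/2\le\chi_k'\le2$ and $t-\theta_k/8\le\chi_k(t)\le t$. The lower bound is Hoeffding's lemma for a Bernoulli variable.
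- $\psi(t)=-\log(1-t/2)$ is convex, with $\psi(0)=0$ and $1/2\le\psi'\le1$.

Concavity and convexity give, for every outcome,

$$Y_z(\phi_k(V))\le\phi_k(Y_z(V)),\qquad\chi_k(Y_z(V))\le Y_z(\chi_k(V)).\tag{11}$$

For each fold $k$, suppressing that index and writing $\hat{\mathbb E}$ for the fold average, define

$$\begin{aligned}t^{(1)}_z(V)&=\tfrac\theta2n_z\big(T_zV-\hat T_zV-\tfrac\theta2\operatorname{Var}Y_z(V)\big),\\ t^{(2)}_z(V)&=\tfrac\theta2n_z\big(\hat{\mathbb E}\,\phi(Y_z(V))-\phi(T_zV)\big),\\ t^{(3)}_z(V)&=n_z\big(\psi(P_zV)-\hat P_z\psi(V)\big).\end{aligned}$$

Each is $4n_z$-Lipschitz in the supremum norm. Each also satisfies $\mathbb Ee^{t_z^{(i)}(V)}\le1$, for the following reasons.

- For $i=1$, use $e^w\le1+w+w^2$ for $|w|\le1$.
- For $i=2$, put $w=\frac\theta2\phi'(T_zV)(Y_z(V)-T_zV)$, which has mean zero and $|w|\le1/4$. Then $\frac\theta2\big(\phi(Y_z(V))-\phi(T_zV)\big)\le w-w^2\le\log(1+w)$.
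- For $i=3$, use $P_ze^{-\psi(V)}=e^{-\psi(P_zV)}$.

By Lemma 7, except with probability $3Ke^{-\ell-L/2}$, for all folds, all $i$ and all $V\in[0,1]^S$,

$$\sum_z\big(t^{(i)}_z(V)-L\big)_+\le L|\operatorname{supp}V|+L+\ell\le\Lambda.\tag{12}$$

### C.2 The total hinge loss

**Lemma 1.** *Let $\widetilde V_k=\phi_k(V_k)$. On the event (12), there are numbers $g^k_z\ge0$ such that*

$$n_z\big(T_z\widetilde V_k-\widetilde V_k(s_z)\big)\le\lambda_k+\frac{2L}{\theta_k}+g^k_z,\qquad\sum_zg^k_z\le\frac{4k\theta_k}{\beta_k}+\frac{8\Lambda}{\theta_k}.$$

*Proof.* By (11),

$$T_z\widetilde V_k\le\phi_k(T_zV_k)-\tfrac{\theta_k}2\operatorname{Var}Y_z(V_k).$$

Since $0\le\phi_k'\le1$, it follows that

$$n_z\big(T_z\widetilde V_k-\widetilde V_k(s_z)\big)\le\Big[n_z\big(\hat T^k_zV_k-V_k(s_z)\big)+\frac2{\theta_k}t^{(1)}_z(V_k)\Big]_+.$$

The first claim thus holds with $g^k_z=h^k_z(V_k)+\frac2{\theta_k}(t^{(1)}_z(V_k)-L)_+$. Writing $R_k=\sum_zh^k_z(V_k)$, we have $\sum_zg^k_z\le R_k+2\Lambda/\theta_k$.

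It remains to bound $R_k$. Comparing $V_1$ with the constant vector 1 gives $R_1\le1/\beta_1=2\theta_1/\beta_1$.

For $k\ge2$, compare $V_k$ with $V'=\phi_k(\widetilde V_{k-1})$. By (11), the first claim for $k-1$, and (9),

$$\begin{aligned}n_z\big(\hat T^k_zV'-V'(s_z)\big)&\le\big[n_z\big(T_z\widetilde V_{k-1}-\widetilde V_{k-1}(s_z)\big)\big]_++\frac2{\theta_k}t^{(2)}_z(\widetilde V_{k-1})\\&\le\lambda_k+g^{k-1}_z+\frac2{\theta_k}\big(t^{(2)}_z(\widetilde V_{k-1})-L\big)_+.\end{aligned}$$

Hence $\sum_zh^k_z(V')\le R_{k-1}+3\Lambda/\theta_k$. Also $V'\le U_{k-1}+4\theta_k$. Therefore

$$\bar\rho\cdot U_{k-1}+\beta_kR_k\le F_k(V_k)\le F_k(V')\le\bar\rho\cdot U_{k-1}+4\theta_k+\beta_k\Big(R_{k-1}+\frac{3\Lambda}{\theta_k}\Big).$$

Summing this recursion and using the monotonicity of $\theta_k/\beta_k$ gives $R_k\le4k\theta_k/\beta_k+6\Lambda/\theta_k$. ∎

### C.3 Overestimation along the flow

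In this subsection and the next, fix $k$ and drop it from $\theta,\beta,\lambda,\chi,F,\hat T$ and $\hat P$. Define

$$M_z(V)=\theta^{-1}\log\mathbb Ee^{\theta Y_z(V)}\in[0,1],\qquad v_z=\Big(\hat T_zV_k-M_z(V_k)-\frac\lambda{2n_z}\Big)_+.$$

**Lemma 2.** *With probability at least $1-e^{-\ell-L/2}$,*

$$\sum_zx_zv_z\le\frac{2\beta\ell_k}\theta+\frac1N.$$

*Proof.* Condition on the earlier folds, which fixes $U_{k-1}$. For a nonempty set $B$ of pairs, let $F_{-B}$ be $F$ with the hinge terms of $B$ removed.

**Auxiliary programs.** For an integer $0\le j<I$ and $w\in\{0,1/N,\dots,1\}^B$, put $\tilde x_z=\beta2^{-j}w_zn_z$. Let $V'=V^{j,B,w}$ minimize

$$F_{-B}(V)+\sum_{z\in B}\tilde x_z\big(M_z(V)-V(s_z)\big)\tag{13}$$

over $[0,1]^S$, with ties broken by a fixed rule. This vector is independent of the fold-$k$ outcomes of the pairs in $B$.

For fixed $V$ and $w_z\in[0,1]$, Jensen's inequality gives $\mathbb Ee^{w_z\theta(Y_z(V)-M_z(V))}\le1$. By Markov's inequality,

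$$\theta\sum_{z\in B}w_zn_z\big(\hat T_zV'-M_z(V')\big)\le L|B|+\ell\tag{14}$$

except with probability $e^{-L|B|-\ell}$. There are at most $I(2SAN)^i$ triples $(j,B,w)$ with $|B|=i$. So (14) holds for all triples except with probability $e^{-\ell-L/2}$.

**Comparison.** Fix $j$ and take

$$B=\{z:\ v_z>0,\ 2^{-j-1}<\alpha_z\le2^{-j}\}.$$

Suppose this set is nonempty. Let $w_z$ be $2^j\alpha_z$ rounded to the grid, so that $\sum_B|x_z-\tilde x_z|\le\beta2^{-j}$.

The subgradients that certify the optimality of $V_k$ for $F$ also show that $V_k$ minimizes

$$F_{-B}(V)+\sum_{z\in B}x_z\big(\hat T_zV-V(s_z)\big).\tag{15}$$

Compare $V_k$ with $V'$ in (15), compare $V'$ with $V_k$ in (13), and add the inequalities. The terms $F_{-B}$ cancel. Every parenthesis lies in $[-1,1]$, so rounding costs at most $2\beta2^{-j}$. With (14), we obtain

$$\begin{aligned}\sum_Bx_z\big(\hat T_zV_k-M_z(V_k)\big)&\le\sum_B\tilde x_z\big(\hat T_zV'-M_z(V')\big)+2\beta2^{-j}\\&\le\frac{\beta2^{-j}}\theta\big(L|B|+\ell+1\big).\end{aligned}$$

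On $B$ we have $x_z\lambda/(2n_z)\ge\beta2^{-j}\lambda/4$. Also $\lambda\theta/8\ge L+1$ by (9). Hence

$$\sum_Bx_zv_z\le\frac{\beta2^{-j}}\theta\Big(L|B|+\ell+1-\frac{|B|\lambda\theta}4\Big)\le\frac{\beta2^{-j}\ell_k}\theta.$$

Sum over $j$. The pairs with $\alpha_z\le2^{-I}$ contribute at most $\beta N2^{-I}\le1/N$. ∎

### C.4 From the empirical flow to the true value

Let $G_k=V^{\pi_k}$ and $e_k=\bar\rho\cdot\psi((U_k-G_k)_+)$. Note that $e_0=0$.

**Lemma 3.** *On the event (12) and the event of Lemma 2,*

$$e_k\le e_{k-1}+\frac{5\beta\ell_k}\theta+\frac3N.$$

*Proof.* Put $D=\chi(V_k)-G_k$. For $\tau\ge0$, let $W=(D-\tau)_+\in[0,1]^S$.

**A single pair.** Suppose $x_z>0$, and let $D_z=\chi(V_k(s_z))-T_zG_k\le1$. By (2),

$$V_k(s_z)-M_z(V_k)\le v_z-\frac\lambda{2n_z}.$$

By (11), $\chi(M_z(V_k))=\mathbb E\chi(Y_z(V_k))\le T_z\chi(V_k)$. Since $1/2\le\chi'\le2$, we get

$$D_z-\tau\le2v_z-\frac\lambda{4n_z}+\gamma P_zD-\tau\le2v_z-\frac\lambda{4n_z}+\gamma P_zW.$$

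If $D_z>\tau$, then $1/2\le\psi'\le1$ and $\psi(\gamma t)\le\gamma\psi(t)$ give

$$\psi(D_z-\tau)\le\gamma\psi(P_zW)+2v_z-\frac\lambda{8n_z}.$$

Consequently,

$$\psi((D_z-\tau)_+)\le\gamma\hat P_z\psi(W)+2v_z+\frac{(t^{(3)}_z(W)-\lambda/8)_+}{n_z}.\tag{16}$$

This also holds when $D_z\le\tau$, because its right side is nonnegative.

**Summing along the flow.** The definition of $\pi_k$ gives

$$o(s)G_k(s)=\sum_ax_{s,a}T_{s,a}G_k+\big(y(s)+y'(s)\big)G_{k-1}(s).$$

Apply Jensen's inequality to $t\mapsto\psi((t-\tau)_+)$ and use the last two implications in (2). This yields

$$o(s)\psi(W(s))\le\sum_ax_{s,a}\psi((D_{s,a}-\tau)_+)+y(s)\psi\big((U_{k-1}(s)-G_{k-1}(s))_+\big).$$

Sum over $s$ and insert (16). By (1), the terms $\gamma\sum_zx_z\hat P_z\psi(W)$ cancel. Since $y\le\bar\rho$ and $x_z\le\beta n_z$,

$$\bar\rho\cdot\psi(W)\le e_{k-1}+2\sum_zx_zv_z+\beta\sum_z\big(t^{(3)}_z(W)-\lambda/8\big)_+.$$

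For nonnegative $a_z$ and $b$, one has $\sum_z(a_z-b)_+\le(\sum_za_z-b)_+$. Apply this with $a_z=(t_z^{(3)}(W)-L)_+$ and $b=\lambda/8-L$. By (12) and (9), the last sum is at most

$$\big(L|\operatorname{supp}W|+\ell+2L-\lambda/8\big)_+\le L|\operatorname{supp}W|+\ell_k.$$

**Iterating over level sets.** Put

$$\Phi(\tau)=\bar\rho\cdot\psi((D-\tau)_+),\qquad E=e_{k-1}+\frac{5\beta\ell_k}\theta+\frac2N,\qquad\eta=4\beta LS.$$

Since $\bar\rho\ge1/(2S)$, the preceding bounds and Lemma 2 give

$$\Phi(\tau)\le E+\tfrac\eta2\,\bar\rho(\{D>\tau\})\qquad\text{for all }\tau\ge0.$$

For $\tau\ge\eta$, the last term is at most $\Phi(\tau-\eta)-\Phi(\tau)$, because $\psi'\ge1/2$. Thus

$$\Phi(\tau)-E\le\tfrac12\big(\Phi(\tau-\eta)-E\big).$$

As $\Phi(0)\le1$, we get $\Phi(I\eta)\le E+2^{-I}\le E+1/N$. Finally, $I\eta\le\theta/2$ by (9), and $U_k-G_k\le D-7\theta/8$. Hence $e_k\le\Phi(I\eta)$. ∎

### C.5 Proof of Theorem 5

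Work on (12), the events of Lemma 2 for all $k$, and the event of Lemma 6. The total failure probability is at most $4Ke^{-\ell-L/2}+e^{-\ell-1}\le e^{-\ell}$.

Choose $k$ with $\theta_k/2<f(C)\le\theta_k$. Then $1\le k\le K$ and $C\le u_k$. The returned policy maximizes $U_j(s_0)$ over $j$, so Lemma 6 gives

$$\mathrm{SubOpt}(\hat\pi)\le\rho\cdot(V^\star-U_k)+\rho(\mathcal S_0)+4\kappa(C)\sum_{j=1}^K\bar\rho\cdot(U_j-G_j)_+.\tag{17}$$

**The last two terms.** Lemma 3, (10) and $\psi(t)\ge t/2$ bound the sum by $O(f^\dagger(\ell)+K^2/N)$. Moreover $\kappa(C)/N\le S/N\le f(C)$. By Lemma 6 and (6),

$$\rho(\mathcal S_0)\le Hd^\star(\mathcal S_0)\lesssim f(C)+f^\dagger(\ell).$$

**The first term.** We have $U_k\ge\widetilde V_k-3f(C)$. The Bellman equation for $\pi^\star$ gives

$$\rho\cdot(V^\star-\widetilde V_k)=H\sum_sd^\star(s)\big(T_{z^\star(s)}\widetilde V_k-\widetilde V_k(s)\big).$$

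Each residual is at most 1. The states in $\mathcal S_0$ thus contribute at most $Hd^\star(\mathcal S_0)$. The states outside $\mathcal S_0$ with $N(z^\star(s))<K$ contribute at most $2HCKS/N\le2Kf(C)$.

Every other state has $n_{z^\star(s)}\ge N(z^\star(s))/(2K)$, and hence $d^\star(s)\le4CKn_{z^\star(s)}/N$. By Lemma 1, these states contribute at most

$$\frac{4HCK}N\Big(\frac{5k\theta_k}{\beta_k}+\frac{2SL+8\Lambda}{\theta_k}\Big)\lesssim L^4f(C)+Lf^\dagger(\ell).$$

The last step uses $HC/(N\beta_k)\le L^2$ and (6). Substituting into (17) completes the proof. ∎

### C.6 Proof of Theorem 6

Define

$$g(u)=\max\Big\{\frac{q_0(u,3)}c,\sqrt{\frac{3HSu}N}\Big\},\qquad f(u)=\inf_{4\le v\le u}\frac uv\,g(v).$$

Then $f\le g$, the ratio $f(u)/u$ is nonincreasing, and $f(u)\ge\sqrt{3HSu/N}$. To see that $f$ is nondecreasing, let $u<u'$ and $v\le u'$. If $v\le u$, then $u'g(v)/v\ge f(u)$ by definition. Otherwise $u'g(v)/v\ge g(u)\ge f(u)$. Thus $f$ is admissible.

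Suppose $u$ is exposed for $f$. Any $v$ that comes sufficiently close to attaining the infimum satisfies

$$g(v)<\frac vu\min\{1,\sqrt{HSu\ell/N}\}\le\min\{1,\sqrt{HSv\ell/N}\}.$$

Such a $v$ is exposed for $g$, and $v/g(v)$ can be made arbitrarily close to $u/f(u)$. Hence $f^\dagger\le g^\dagger$.

Theorem 4 now gives

$$\min\{1,f(C)\}\lesssim q_0(C,3),\qquad\min\{1,\kappa(C)f^\dagger(\ell)\}\lesssim q_0(C,\ell).$$

Apply Theorem 5 or Theorem 3, together with $q\le1$. ∎

### C.7 Proof of Corollary 2

Taking $\theta=\frac12\min\{1,\sqrt{H\kappa(C)u\ell/N}\}$ in Theorem 4(b) gives

$$\max\{q(u,3),q(C,\ell)\}\ge\frac c2\min\{1,\sqrt{H\kappa(C)u\ell/N}\}.\tag{18}$$

**(i)** The lower bound follows from Theorem 4(a) and (18) with $u=C$. For the upper bound, use the admissible function

$$f(u)=\sqrt{3Hu(S+\kappa(u)\ell)/N}.$$

An exposed $u$ has $\kappa(u)=Hu<S$, so $f(u)\ge Hu\sqrt{\ell/N}$. Therefore $f^\dagger(\ell)\le\sqrt{\ell/N}$, and $\kappa(C)f^\dagger(\ell)\le f(C)$ for all $C$.

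**(ii)** The admissible function $f(u)=\sqrt{3HSC/N}\max\{1,u/C\}$ has $f^\dagger(\ell)\le\ell\sqrt{HC/(SN)}$. For the converse, take $u=C$ and $\theta=\Gamma\sqrt{HSC/N}$ in Theorem 4(b).

**(iii)** Suppose $1/p+1/p'=1$ and $p'\ge2$. Then $1<p\le2$, so $f(u)=\sqrt{3HSu^p/N}$ is admissible. An exposed $u$ satisfies $u^{p-1}<\ell$, which gives $f^\dagger(\ell)\le\sqrt{H\ell^{p'}/(SN)}$. Theorem 5 proves the upper bound, and increasing $p$ only weakens it.

The necessity of $1/p+1/p'\le1$ follows from (18) with $C=4$, as in Appendix A.3. Finally, apply (ii) with $C=4$, $\Gamma=\mathrm{polylog}(N)$ and $\ell=\sqrt N$. For large $N$ it gives $q(4,\sqrt N)\ge1/\mathrm{polylog}(N)$. The proposed bound gives $q(4,\sqrt N)\le N^{p'/4-1/2}\,\mathrm{polylog}(N)$. Hence $p'\ge2$. ∎

## D Auxiliary lemmas

Throughout, $\ell\ge3$.

**Lemma 4 (Change of measure).** *If $\mathbb P(\mathcal E)\ge3/8$ and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ell/8$, then $\mathbb Q(\mathcal E)>e^{-\ell}$.*

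*Proof.* Data processing gives $\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. Hence $\log(1/\mathbb Q(\mathcal E))\le\ell/3+\frac83\log2<\ell$. ∎

**Lemma 5 (Reward deviations).** *The variables $\tau_z$ of Appendix A.2 satisfy $\sum_z\tau_z\le2\ell$ with probability at least $1-e^{-\ell-1}$.*

*Proof.* Condition on the counts, and let $X_z=N(z)(\hat r(z)-r(z))^2$. Hoeffding's inequality gives $\mathbb P(X_z>t)\le2e^{-2t}$, so $\mathbb Ee^{X_z}\le3$. Therefore $\mathbb Ee^{\tau_z}\le1+3e^{-L_0}=1+1/(SA)$. By independence, $\mathbb Ee^{\sum_z\tau_z}\le e$. Apply Markov's inequality. ∎

**Lemma 6 (Counts).** *Consider an instance in $\mathsf{MDP}(C)$. Let $z^\star(s)=(s,\pi^\star(s))$ and*

$$\mathcal S_0=\{s:\ N(z^\star(s))\le N\mu(z^\star(s))/2\}.$$

*With probability at least $1-e^{-\ell-1}$, we have $d^\star(\mathcal S_0)\le16C(S+\ell)/N$. Every $s\notin\mathcal S_0$ satisfies*

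$$d^\star(s)\le2CN(z^\star(s))/N,\qquad\rho(s)\le4\kappa(C)\bar\rho(s).$$

*Proof.* By Chernoff's bound, a fixed set of optimal pairs with $\mu$-mass $t$ has total count at most $Nt/2$ with probability at most $e^{-Nt/8}$. A union bound over the $2^S$ sets shows that $\sum_{s\in\mathcal S_0}\mu(z^\star(s))\le8(S+\ell+1)/N$ with the stated probability. The claims now follow from $d^\star\le C\mu$, $\rho(s)\le\min\{1,Hd^\star(s)\}$ and the definition of $\bar\rho$. ∎

**Lemma 7 (Uniform deviations).** *Let $t_z:[0,1]^S\to\mathbb R$ be random functions, independent across $z$. Suppose $t_z$ is $4n_z$-Lipschitz in the supremum norm and $\mathbb Ee^{t_z(V)}\le1$ for each $V$. Then, with probability at least $1-e^{-\ell-L/2}$,*

$$\sum_z(t_z(V)-L)_+\le L|\operatorname{supp}V|+L+\ell\qquad\text{for all }V\in[0,1]^S.$$

*Proof.* Round $V$ down to multiples of $1/N$. This does not enlarge its support, and it changes the sum by at most 4, since $\sum_zn_z\le N$. For a fixed grid vector,

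$$\mathbb E\exp\sum_z(t_z(V)-L)_+\le(1+e^{-L})^{SA}\le e.$$

At most $(SN)^i$ grid vectors have support of size $i$. By Markov's inequality and a union bound, the failure probability is at most

$$\sum_{i\ge0}(SN)^ie^{5-Li-L-\ell}\le e^{-\ell-L/2}.$$

∎
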